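\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}

\title{Redundancy of Binary Adaptive Block Codes:\\ the Huffman Term, and the Exact Minimax Value\\ for Long Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prefix codes for $n$-bit blocks from an unknown binary memoryless source, chosen with the help of a $t$-bit sample. The known expansion of their redundancy leaves the cost of integer codeword lengths undetermined. We evaluate this cost for Huffman codes built on the Krichevsky--Trofimov estimate, for each fixed source parameter $0<p<1$. If $\log_2\frac{1-p}{p}$ is irrational, it tends to $\log_2\log_2e-\frac12$ bits per block as $n\to\infty$, uniformly in $t$. Otherwise it oscillates, and we find its limit points as $n,t\to\infty$.

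We also prove that the minimax redundancy rate over all $p$ is exactly $1/n$ whenever $n\leqslant t+1$. For large $t$ this remains true when $n\leqslant2.55\,t$, and it fails when $n\geqslant2.85\,t$.
\end{abstract}

\section{Introduction}
A simple way to compress bits with unknown statistics is to cut them into blocks, and to let the preceding bits select a prefix code for each block. Reznik~\cite{Reznik07} turned this idea into a practical coder, using Huffman codes and samples one or two blocks long.

Such a coder pays for estimating the source, and it pays again for using codewords of integer length. The first cost is known very accurately. The second enters the main theorem of~\cite{Reznik07} as a term that is only bounded by one bit per block. When the sample is at least as long as the block, this uncertainty is asymptotically larger than all the other terms together.

In this paper we evaluate that term for Huffman codes and a fixed source with $0<p<1$. We then consider the best possible adaptive prefix code under the worst source. We find its redundancy exactly when the sample is not much shorter than the block, which covers the sample sizes $t=n$ and $t=2n$ of~\cite{Reznik07}.

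Section 2 sets up the problem. Section 3 reviews earlier work and states our two theorems. Section 4 describes a minimax code, and Appendices A and B prove the theorems.

\section{Background Information}
A memoryless source emits $1$ with probability $p$ and $0$ with probability $q=1-p$. Logarithms are binary, and $H(p)=-p\log p-q\log q$. The source produces a {\em sample\/} $u$ of length $t$ and weight (number of ones) $s$, followed by a {\em block\/} $w$ of length $n$ and weight $k$. We write
\[
N=t+n,\qquad K=s+k,\qquad D=\frac12\log\frac Nt .
\]

An {\em adaptive block code\/} $\phi$ is a family of uniquely decodable codes $\phi_u$ on $\{0,1\}^n$. Its average redundancy rate and the minimax rate are
\[
R_\phi(n,t,p)=\frac1n\,\E\,|\phi_u(w)|-H(p),\qquad
R^*(n,t)=\inf_\phi\sup_{0\leqslant p\leqslant1}R_\phi(n,t,p).
\]
A prefix code with lengths $\ell(w)$ exists if and only if the Kraft sum $\sum_w2^{-\ell(w)}$ is at most $1$. The same condition is necessary for unique decodability.

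The Krichevsky--Trofimov~\cite{KT} and Laplace estimates of the probability of a word $v$ of length $N$ and weight $K$ are
\[
P_{KT}(v)=\frac{\Gamma(K+\frac12)\,\Gamma(N-K+\frac12)}{\pi\,\Gamma(N+1)},\qquad
P_{La}(v)=\frac1{(N+1)\binom NK}.
\]
They are the mixtures of $\Pr(v)$ under the $\mathrm{Beta}(\frac12,\frac12)$ and uniform laws of $p$. For either estimate we put $P(w|u)=P(uw)/P(u)$.

An {\em adaptive Huffman code\/} takes for $\phi_u$ any prefix code of minimum mean length under $P_{KT}(\cdot|u)$. Its cost of integer lengths is
\[
\Delta(n,t,p)=\E\left[\,|\phi_u(w)|+\log P_{KT}(w|u)\right].
\]
This expectation is under the true source, and not under the distribution for which the code is optimal.

We write $\{z\}$ for the fractional part of $z$ and $\|z\|$ for its distance to the nearest integer. We will need the constants
\[
\kappa=\log\log e-\tfrac12=0.0287\ldots,\qquad \sigma=1-\log e+\log\log e=0.0860\ldots,
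\]
the second of which is Gallager's~\cite{Gallager}. Finally,
\[
r_\theta(v)=\theta-\{\theta+v\}
\]
is the unique number in $(\theta-1,\theta]$ whose sum with $v$ is an integer.

\section{Performance of Adaptive Block Codes}
The leading term $D/n$ goes back to Krichevsky (see~\cite{KT}). Reznik and Szpankowski~\cite{RS} refined it for adaptive Shannon codes. Theorem~1 of~\cite{Reznik07} extends their expansion to other codes, with $\Delta$ left unevaluated. The distinction between rational and irrational $\log(q/p)$ was found by Szpankowski~\cite{Szp} for known sources. Drmota, Hwang and Szpankowski~\cite{DHS} carried it over to Shannon-type lengths for $P_{KT}$ without a sample.

A Shannon length is a function of one probability, whereas a Huffman length depends on the whole distribution. Our first theorem deals with the latter case.

\begin{theorem}
Fix $0<p<1$ and let $\alpha=\log(q/p)$. For $n,t\geqslant1$, every adaptive Huffman code satisfies
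\begin{equation}
nR_\phi=D+\Delta+\left[\frac{1-4pq}{24pq}\,\frac n{tN}+\frac{1-3pq}{24p^2q^2}\,\frac{n(n+2t)}{t^2N^2}\right]\log e+O(t^{-3}),
\label{eq:main}
\end{equation}
where $\Delta=\Delta(n,t,p)$ behaves as follows.

{\rm(a)} If $\alpha$ is irrational, then $\Delta\to\kappa$ as $n\to\infty$, uniformly in $t\geqslant1$. If moreover $\inf_{j\geqslant1}j^\gamma\|j\alpha\|>0$ for some $\gamma\geqslant 1$, then uniformly in $t$
\begin{equation}
\Delta=\kappa+O\left(n^{-1/(6+6\gamma)}\log n\right).\label{eq:rate}
\end{equation}

{\rm(b)} Let $\alpha$ be rational, with denominator $M\geqslant1$ in lowest terms. Let $n,t\to\infty$ so that $n/t\to c\in[0,\infty]$ and $D-n\log q\to y$ modulo $1$. Then $\Delta\to\Phi_M(c,y)$, defined as follows.
\begin{itemize}
\item For $c=\infty$,
\begin{equation}
\Phi_M(\infty,y)=\kappa+\sum_{j=M,2M,\ldots}\frac{\sin\left(2\pi j(y+\log\log e)\right)}{\pi j\sqrt{1+(2\pi j\log e)^2}}.\label{eq:inf}
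\end{equation}
\item For $c=0$, let $b=1/(M(2^{1/M}-1))$, and let $z$ be the point of $[\log b,\log b+1/M)$ at which $M(z+y)$ is an integer. Then
\begin{equation}
\Phi_M(0,y)=z-\frac{M-1}{2M}+b-2^z.\label{eq:zero}
\end{equation}
\item For $0<c<\infty$, take independent standard normal $X,G$ and an independent $U$ uniform on $\{0,\ldots,M-1\}$. Put $V(\xi,z)=y+U/M+\frac12(\xi^2-z^2)\log e$. Then
\begin{equation}
\Phi_M(c,y)=\E\;r_{\theta(X)}\!\left(V\!\left(X,\frac{X+\sqrt c\,G}{\sqrt{1+c}}\right)\right),\label{eq:mid}
\end{equation}
where $\theta(\xi)$ is the unique root $\theta$ of
\begin{equation}
\E\;2^{-r_\theta\left(V(\xi,\,\sqrt{1+c}\,\xi+\sqrt c\,G)\right)}=1.\label{eq:root}
\end{equation}
\end{itemize}
\end{theorem}

The new content is in parts (a) and (b). Expansion (\ref{eq:main}) is that of~\cite{Reznik07}, written in bits and with the sign of the second bracketed term corrected.

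Every sequence with $n,t\to\infty$ has a subsequence of the kind in (b). The function (\ref{eq:inf}) is not constant, and choices of $t$ between $\sqrt n$ and $4\sqrt n$ reach every $y$. Hence $\Delta$ has a limit as $n,t\to\infty$ if and only if $\alpha$ is irrational.

The hypothesis of (\ref{eq:rate}) holds for almost every $p$, with any $\gamma>1$. For these sources, when $t$ grows as a small power of $n$, the error in (\ref{eq:rate}) is absorbed by $O(t^{-3})$. Then every term of (\ref{eq:main}) is explicit.

\begin{remark}
Letting $t\to\infty$ first shows that $\kappa$ is also the limiting redundancy of Huffman block codes for a known source with irrational $\alpha$. This differs from the value $\frac32-\log e=0.0573\ldots$ stated in~\cite{Szp}, which is the cost of rounding each weight class separately (Lemma~\ref{lem:round} below). The rounding threshold $\log\log e$ behind $\kappa$ is due to Drmota and Szpankowski~\cite{DS}, who obtained it as the maximal redundancy of generalized Shannon codes.
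\end{remark}

We now turn to the minimax rate. If lengths need not be integers, the minimax redundancy per block is asymptotic to $D$. This was shown by Fogel and Feder~\cite{FF} using the predictor of Braess and Sauer~\cite{BS}; see also Bondaschi and Gastpar~\cite[Corollary~11]{BG}. For actual codes and a fixed ratio $n/t$, it places $nR^*$ between $\max\{1,D-o(1)\}$ and $D+1+o(1)$. The next theorem closes this gap when the sample is long enough.

\begin{theorem}
{\rm(a)} $R^*(n,t)=1/n$ whenever $1\leqslant n\leqslant t+1$.

{\rm(b)} For every $c<e^2\ln^22-1=2.55009\ldots$ there is a $t_0$ such that $R^*(n,t)=1/n$ whenever $t\geqslant t_0$ and $1\leqslant n\leqslant ct$.

{\rm(c)} As $n,t\to\infty$,
\[
nR^*(n,t)\geqslant\inf_\phi\int_0^1nR_\phi(n,t,p)\,dp\geqslant D+\kappa-o(1).
\]
In particular, if $c>8\ln^22-1=2.8436\ldots$, then $R^*(n,t)>1/n$ for all large $t$ and all $n\geqslant ct$.
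\end{theorem}

Even a coder that knows the source loses one bit per block at $p=0$. So in the ranges (a) and (b), not knowing the source adds nothing to the worst-case redundancy. We do not determine $R^*$ beyond these ranges, nor the exact ratio at which the equality stops.

\section{Design of a Minimax Block Code}
We use the standard device of giving two consecutive lengths to a group of equally likely words. For $z>0$ write $z=(1+\lambda)2^{-i-1}$, with $i$ an integer and $0\leqslant\lambda<1$, and put $\Lambda(z)=i+1-\lambda$. The function $\Lambda$ is linear between consecutive powers of $2$.

\begin{lemma}\label{lem:round}
Out of $m$ items, give length $i$ to $\lfloor\lambda m\rfloor$ and length $i+1$ to the rest. The Kraft sum is then at most $mz$, and the mean length is at most
\[
\Lambda(z)+1/m\leqslant-\log z+\sigma+1/m .
\]
\end{lemma}
\begin{proof}
Use $\lambda m-1<\lfloor\lambda m\rfloor\leqslant\lambda m$ and $\Lambda(z)+\log z=\log(1+\lambda)-\lambda\leqslant\sigma$.
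\end{proof}
We call this {\em rounding with budget $z$}.

Suppose $n\leqslant t+1$. The coder discards all but $n-1$ bits of the sample, so we may take $t=n-1$ and $N=2n-1$. Then $P_{La}(w|u)=\binom ts\big/\bigl(2\binom NK\bigr)$. Lengths are assigned as follows.
\begin{enumerate}
\item The block $0^n$ gets length $s+1$, and $1^n$ gets length $n-s$. This leaves a Kraft sum $v=1-2^{-s-1}-2^{s-n}$ for the other blocks.
\item If $n\geqslant5$, let $v'$ be the total $P_{La}(\cdot|u)$-probability of the other blocks. Each weight class $0<k<n$ is rounded with budget $P_{La}(w|u)\,v/v'$.
\item If $2\leqslant n\leqslant4$, the other blocks get the lengths in Table~1. For $s>t/2$ all bits are first complemented.
\end{enumerate}
The Kraft sum is at most $1$ in every case. The code depends on $u$ only through $s$ and uses at most two consecutive lengths per class, so it has the structure used by the algorithms of~\cite{Reznik07}.

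\begin{table}[ht]
\centering
\caption{Lengths of the non-constant blocks for $n\leqslant4$.}
\medskip
{\small
\begin{tabular}{|c|c|l|l|}\hline
$n$&$s$&$1/P_{La}(w|u)$, $k=1,\ldots,n-1$&Lengths, class by class\\\hline
2&0&6&(3,3)\\
3&0&10, 20&(3,4,4), (4,5,5)\\
3&1&10, 10&(3,4,4), (3,4,4)\\
4&0&14, 42, 70&(4,4,4,4), (5,5,6,6,6,6), (6,6,6,6)\\
4&1&14, 70/3, 70/3&(4,4,4,4), (5,5,5,5,5,5), (5,5,5,5)\\\hline
\end{tabular}}
\end{table}

\begin{lemma}\label{lem:half}
For this code, $|\phi_u(w)|+\log P_{La}(w|u)$ is at most $0$ for $w=0^n$ and $w=1^n$. Its mean over each class $0<k<n$ is at most $\frac12$.
\end{lemma}
\begin{proof}
Let $Q_s=P_{La}(0^n|u)$ and $\zeta_s=2^{-s-1}-Q_s$. Then $Q_0=\frac12$ and $Q_{s+1}/Q_s=(t-s)/(N-s)<\frac12$, so $\zeta_s\geqslant0$. Since $P_{La}(1^n|u)=Q_{t-s}$, the first claim follows.

Because $N=2t+1$, we have
\[
\zeta_{s+1}=\frac{\zeta_s}2+\frac{(s+1)Q_s}{2(N-s)},\qquad
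\frac{Q_s}{N-s}=\frac1{2N}\prod_{i<s}\frac{t-i}{2t-i}\leqslant\frac{2^{-s-1}}N .
\]
Induction gives $\zeta_s\leqslant s(s+1)2^{-s-2}/N\leqslant3/(8N)$.

Let $n\geqslant5$, and note that $v'-v=\zeta_s+\zeta_{t-s}$. If $0<s<t$, then $v\geqslant\frac58$. Otherwise $v\geqslant\frac5{16}$ and one of the two $\zeta$'s vanishes. In both cases $v'/v\leqslant1+6/(5N)\leqslant\frac{17}{15}$. By Lemma~\ref{lem:round} the mean is at most $\log\frac{17}{15}+\sigma+\frac15<0.47$. For $n\leqslant4$, the largest mean in Table~1 is $5-\log\frac{70}3<0.46$.
\end{proof}

\appendix
\section{Proof of Theorem 1}
In this appendix $f\ll g$ means $f=O(g)$, and constants may depend on $p$. We put
\[
\rho=\min(p,q),\qquad Q_u=P_{KT}(\cdot|u),\qquad x=-\log Q_u(w),\qquad d=|\phi_u(w)|-x,
\]
so that $\Delta=\E d$. We first show that Huffman's algorithm essentially rounds $x$ at one threshold, which depends on $u$. The Kraft equality and the law of $x$ modulo $1$ then identify that threshold.

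\subsection{Ideal code lengths}
By Komaki~\cite[Theorem~1]{Komaki}, applied to two letters with both parameters $\frac12$, the expected divergence in nats of the KT prediction after $j$ symbols is
\[
\frac1{2j}+\left(\frac1{24pq}-\frac5{12}\right)\frac1{j^2}+\left(\frac1{12p^2q^2}-\frac7{24pq}+\frac13\right)\frac1{j^3}+O(j^{-4}).
\]
This equals $F(j+1)-F(j)+O(j^{-4})$, where
\[
F(j)=\frac12\ln j-\frac{1-4pq}{24pq\,j}-\frac{1-3pq}{24p^2q^2j^2}.
\]
Summing over $t\leqslant j<N$ gives (\ref{eq:main}) by the chain rule.

\subsection{Structure of Huffman codes}
\begin{lemma}\label{lem:huff}
Let $\ell$ be the lengths of an optimal prefix code for a positive distribution $Q$ on a finite set. Put $d=\ell+\log Q$ and $\mu(A)=\sum_{w\in A}2^{-\ell(w)}$. Let $L\geqslant4$ be an integer, and suppose that $S=\{\ell<L\}$ has $Q(S)<\frac12$. Then $\mu(S)\leqslant4Q(S)$. Moreover, for some real $\theta$, the set $T=\{\ell\geqslant L,\ d\notin[\theta-1,\theta]\}$ satisfies
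\[
\mu(T)\leqslant3\cdot2^{-L},\qquad Q(T)\leqslant18\cdot2^{-L}.
\]
\end{lemma}
\begin{proof}
For any sets of words $A$ and $B$,
\begin{equation}
\mu(A)\geqslant2\mu(B)\quad\Longrightarrow\quad Q(A)\geqslant Q(B).\label{eq:ex}
\end{equation}
Indeed, lengthening the words of $A\setminus B$ by one and shortening those of $B\setminus A$ by one does not increase the Kraft sum. It therefore cannot decrease the mean length.

The code tree is full, so $\mu$ has total mass $1$. Applying (\ref{eq:ex}) to $S$ and its complement gives $\mu(S)<\frac23$. The words outside $S$ thus form $m$ subtrees rooted at depth $L$, each of $\mu$-mass $2^{-L}$, with $2^L/3<m\leqslant2^L$. Write $\mu(S)=2j\,2^{-L}$, where $j<m$ is an integer. Comparing $S$ with the $j$ most probable subtrees gives $Q(S)\geqslant j/(2m)\geqslant\mu(S)/4$.

Let $\theta$ be the largest number for which $B_0=\{\ell\geqslant L,\ d\geqslant\theta\}$ has $\mu(B_0)\geqslant2^{-L}$. Then $\mu\{\ell\geqslant L,\ d>\theta\}<2^{-L}$. Suppose $A_0=\{\ell\geqslant L,\ d<\theta-1\}$ had $\mu(A_0)\geqslant2^{1-L}$. Taking words in order of increasing length, we could choose $A\subseteq A_0$ and $B\subseteq B_0$ with $\mu(A)=2^{1-L}$ and $\mu(B)=2^{-L}$ exactly. Since $Q=2^{d-\ell}$, this would give $Q(A)<2^{\theta-L}\leqslant Q(B)$, contradicting (\ref{eq:ex}).

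Hence $\mu(T)\leqslant3\cdot2^{-L}$. Comparing $T$ with the six least probable subtrees gives $Q(T)\leqslant6/m\leqslant18\cdot2^{-L}$.
\end{proof}

To pass from $Q_u$ to the true source we need two estimates. Let $a_j=\binom{2j}j4^{-j}\asymp(j+1)^{-1/2}$, so that $P_{KT}(uw)=a_Ka_{N-K}/\binom NK$.

First, every memoryless source gives $u$ probability at most $2\sqrt t\,P_{KT}(u)$ \cite[Lemma~1]{WST}. The mixture representation then gives $Q_u(w)\leqslant2\sqrt t\,P_{KT}(w)$, that is,
\begin{equation}
Q_u(\mbox{weight }k)\leqslant2\sqrt t\,a_ka_{n-k}.\label{eq:upper}
\end{equation}

Second, $a_{j+1}/a_j$ increases with $j$, so $a_{i+j}\geqslant a_ia_j$. Also $a_ka_{n-k}\geqslant a_n^2\geqslant1/(4n)$. Therefore $Q_u(w)\geqslant\binom ts\big/\bigl(4n\binom NK\bigr)$, and
\begin{equation}
\E\,\frac{\Pr(w)}{Q_u(w)}\leqslant4n\sum_k\binom nkp^kq^{n-k}\sum_s\binom N{s+k}p^{s+k}q^{N-s-k}\leqslant4n.\label{eq:chi}
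\end{equation}

Call a sample {\em regular\/} if $t\leqslant n^{1/3}$ or $|s/t-p|\leqslant\rho/2$.

\begin{lemma}\label{lem:reduce}
For large $n$, every $t\geqslant1$ and every regular $u$, there are a number $\theta_u\in[-1,2]$ and a function $\tilde d(w)\in[\theta_u-1,\theta_u]$ such that $x+\tilde d$ is an integer and
\begin{equation}
\E_{Q_u}2^{-\tilde d}=1+O(n^{-1/6}).\label{eq:kraft}
\end{equation}
Irregular samples have probability $O(n^{-4})$, and $\Delta=\E[\tilde d;\ u\mbox{ regular}]+O(1/n)$.
\end{lemma}
\begin{proof}
Take $L=\lceil\log^2n\rceil$. For regular $u$ we have $Q_u\{\min(k,n-k)<L\}\ll n^{-1/6}$. If $t\leqslant n^{1/3}$, this follows from (\ref{eq:upper}), which gives $O(\sqrt{tL/n})$. Otherwise it follows from Chebyshev's inequality: under $Q_u$, the ratio $k/n$ has mean in $[\rho/2,1-\rho/2]$ and variance at most $1/n+1/t$.

Each of the remaining blocks has $Q_u(w)\leqslant1/\binom nL$, and $|S|<2^L$. So $Q_u(S)\ll n^{-1/6}$, and Lemma~\ref{lem:huff} provides $\theta_u$ and $T$. The complement $W$ of $S\cup T$ has mass $1-O(n^{-1/6})$ under both $Q_u$ and $\mu$. From
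\[
2^{\theta_u-1}\mu(W)\leqslant Q_u(W)\leqslant2^{\theta_u}\mu(W)
\]
we get $\theta_u\in[-1,2]$. Put $\tilde d=d$ on $W$ and $\tilde d=r_{\theta_u}(x)$ elsewhere. Since $\E_{Q_u}[2^{-d};W]=\mu(W)$, we obtain (\ref{eq:kraft}).

Let $\mathcal E$ be the event that $u$ is irregular, or $w\in S$, or $w\in T$. We bound these three parts by Hoeffding's inequality, by counting, and by Cauchy--Schwarz with (\ref{eq:chi}):
\[
\Pr(\mathcal E)\leqslant2e^{-\rho^2n^{1/3}/2}+2^L(1-\rho)^n+(72\,n\,2^{-L})^{1/2}\ll n^{-4}.
\]
In an optimal tree a node is no more probable than the sibling of its parent. Probability therefore at least doubles every two steps towards the root, and $|\phi_u(w)|\leqslant2x+1$. Also $x\leqslant-n\log\rho+\log(\Pr(w)/Q_u(w))$, so (\ref{eq:chi}) gives $\E d^2\ll n^2$. By Cauchy--Schwarz, $\E[1+|d|;\mathcal E]\ll1/n$.
\end{proof}

\subsection{Ideal lengths modulo one}
Fix $u$, and regard $x=x(k)$ as a function of the weight. Let $\nu$ be the law of $k$, either under the source (binomial) or under $Q_u$ (beta-binomial). For $t\geqslant1$ both laws are unimodal, as the ratios $\nu_{k+1}/\nu_k$ show. Put $\chi(z)=e^{2\pi iz}$ and $\hat\nu_j=\sum_k\nu_k\,\chi(jx(k))$ for $j\geqslant1$.

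\begin{lemma}\label{lem:exp}
{\rm(i)} If $j\alpha$ is not an integer, then $|\hat\nu_j|\ll j\eta/\|j\alpha\|$, where
\[
\eta=\begin{cases}n^{-1/2}+|s-tp|/N&\mbox{under the source,}\\ n^{-1/2}+t^{-1/2}+|s/t-p|&\mbox{under }Q_u.\end{cases}
\]
This also holds with $P_{La}$ in place of $P_{KT}$.

{\rm(ii)} We always have $|\hat\nu_j|\ll\sqrt{jN}\max_k\nu_k$.

{\rm(iii)} Under $Q_u$, if $t\leqslant n^{1/3}$, then $|\hat\nu_j|\ll jn^{-1/6}$.
\end{lemma}
\begin{proof}
(i) The increment $x(k+1)-x(k)$ is $\log\frac{N-K-1/2}{K+1/2}$ for $P_{KT}$ and $\log\frac{N-K}{K+1}$ for $P_{La}$. Hence
\[
\left|\chi(jx(k+1))-\chi(j\alpha)\,\chi(jx(k))\right|\ll j\left(|K/N-p|+1/N\right),
\]
the bound being trivial when $K/N$ is far from $p$. Sum against $\nu_k$ over $k<n$. By unimodality, shifting the index changes the sum by $O(\max\nu_k)$. Since $\max\nu_k\geqslant1/N$, we get
\[
\|j\alpha\|\,|\hat\nu_j|\ll j\left(\max\nu_k+\E_\nu|K/N-p|\right).
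\]
For the binomial law the bracket is $O(\eta)$. The beta-binomial law is a mixture of laws $\mathrm{Bin}(n,z)$ with $\E|z-s/t|\ll t^{-1/2}$. The largest probability of $\mathrm{Bin}(n,z)$ is $O(n^{-1/2}+|z-p|)$, and $K/N$ lies between $s/t$ and $k/n$. So the bracket is again $O(\eta)$.

(ii) Van der Corput's test~\cite[Theorem~2.2]{GK} states that if $|g''|\asymp\lambda$ on an interval of length at most $Y$, where $Y\geqslant1$, then the sum of $\chi(g)$ over its integers is $O(Y\sqrt\lambda+1/\sqrt\lambda)$. Up to an additive constant, $x=-\log\Gamma(K+\frac12)-\log\Gamma(N-K+\frac12)$, so $-x''\asymp\frac1{K+1}+\frac1{N-K+1}$. Split the range dyadically from both ends. For $Y\geqslant1$ and every interval $I\subseteq[0,\min(Y,N)]$ this gives
\begin{equation}
\Bigl|\sum_{K\in I}\chi(jx)\Bigr|\ll\sqrt{jY}.\label{eq:vdc}
\end{equation}
Take $Y=N$ and sum by parts, using unimodality.

(iii) By symmetry it suffices to treat $k\leqslant n/2$. By (\ref{eq:upper}), the weights $k\leqslant t$ have total mass $O(t/\sqrt n)$. On a range $Y<k\leqslant2Y$ with $Y\geqslant t$, we have $K\leqslant3Y$ and $\nu_k\ll\sqrt{t/(Yn)}$. By (\ref{eq:vdc}) and summation by parts, this range contributes $O(\sqrt{jt/n})$. Thus $|\hat\nu_j|\ll t/\sqrt n+\sqrt{jt/n}\,\log n\ll jn^{-1/6}$.
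\end{proof}

\subsection{The irrational case}
The {\em discrepancy\/} of a law modulo $1$ is its largest deviation from the uniform law on an interval. We use two classical facts~\cite[Chapter~2]{KN}. By the Erd\H os--Tur\'an inequality, the discrepancy of $x$ is $O(1/J+\sum_{j\leqslant J}|\hat\nu_j|/j)$ for every integer $J\geqslant1$. By Koksma's inequality, the mean of a periodic function differs from its integral by at most its variation times the discrepancy.

Let $\delta_u$ be the sum of the discrepancies of $x$ under the source and under $Q_u$. Use Lemma~\ref{lem:exp}(i) for the source. For $Q_u$ use part (i) if $t>n^{1/3}$, and part (iii) otherwise. Uniformly in $t$,
\[
\E\,\delta_u\ll\varepsilon:=\frac1J+n^{-1/6}\sum_{j\leqslant J}\frac1{\|j\alpha\|}.
\]
For regular $u$ we have $\tilde d=r_{\theta_u}(x)$ unless $\theta_u+x$ is an integer, and that event has probability at most $\delta_u$ under either law. So (\ref{eq:kraft}) gives
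\[
1=\int_{\theta_u-1}^{\theta_u}2^{-z}dz+O(\delta_u+n^{-1/6})=2^{-\theta_u}\log e+O(\delta_u+n^{-1/6}).
\]
Thus $\theta_u=\log\log e+O(\delta_u+n^{-1/6})$. Likewise $\E[\tilde d\,|\,u]=\theta_u-\frac12+O(\delta_u)$. By Lemma~\ref{lem:reduce}, $\Delta=\kappa+O(\varepsilon)$. Letting $n\to\infty$ and then $J\to\infty$ proves the first claim of (a).

Under the Diophantine hypothesis, the points $j\alpha$ with $0\leqslant j\leqslant J$ are separated modulo $1$ by a constant times $J^{-\gamma}$. Hence $\sum_{j\leqslant J}\|j\alpha\|^{-1}\ll J^\gamma\log(2J)$. Taking $J=\lceil n^{1/(6+6\gamma)}\rceil$ gives (\ref{eq:rate}).

\subsection{The rational case}
Put $X_u=(s-tp)/\sqrt{tpq}$ and $Z=(K-Np)/\sqrt{Npq}$. The variable $X_u$ is asymptotically standard normal and $\tilde d$ is bounded. By Lemma~\ref{lem:reduce}, it suffices to find the limiting mean of $\tilde d$ along an arbitrary sequence of samples with $X_u\to\xi$, and then to average over a standard normal $\xi$. Such samples are eventually regular.

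For bounded $Z$, Stirling's formula gives
\[
\log\frac{\Pr(uw)}{P_{KT}(uw)}=\frac12\log\frac{\pi N}2-\frac{Z^2}2\log e+o(1).
\]
Subtracting the same formula for $u$, we obtain
\begin{equation}
x=D-n\log q+k\alpha+\tfrac12(\xi^2-Z^2)\log e+o(1).\label{eq:local}
\end{equation}

Under the source, $Z$ converges in law to $(\xi+\sqrt c\,G)/\sqrt{1+c}$, read as $G$ when $c=\infty$. Under $Q_u$, the weight $k$ is $\mathrm{Bin}(n,z)$, where $z$ has law $\mathrm{Beta}(s+\frac12,t-s+\frac12)$. The variable $(z-p)\sqrt{t/(pq)}$ is asymptotically normal with mean $\xi$ and variance $1$. So for $c<\infty$, $Z$ converges under $Q_u$ to
\[
\frac{\xi+c(\xi+G_1)+\sqrt c\,G_2}{\sqrt{1+c}},
\]
with independent standard normal $G_1,G_2$. This has the law of $\sqrt{1+c}\,\xi+\sqrt c\,G$.

In each of these cases, call the limit $Z_\infty$. If $M$ does not divide $j$, then $\hat\nu_j\to0$ by Lemma~\ref{lem:exp}(i). If $M$ divides $j$, the term $k\alpha$ of (\ref{eq:local}) drops out of $\hat\nu_j$. Comparing Fourier coefficients, we see that $x$ converges in law modulo $1$ to $V(\xi,Z_\infty)$.

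\medskip\noindent{\em Case $0<c<\infty$.} Both limit laws are atomless and have full support modulo $1$. The left side of (\ref{eq:root}) is therefore continuous and strictly decreasing in $\theta$. It is at least $1$ at $\theta=0$ and at most $1$ at $\theta=1$, so the root exists and is unique. By (\ref{eq:kraft}), every limit point of $\theta_u$ is a root. Hence $\theta_u\to\theta(\xi)$, and (\ref{eq:mid}) follows.

\medskip\noindent{\em Case $c=\infty$.} The density of $z$ is $O(\sqrt t)$, so $\max\nu_k\ll\sqrt t/n$ under $Q_u$. Lemma~\ref{lem:exp}(ii) gives $\hat\nu_j\to0$ for every $j$, and (\ref{eq:kraft}) then gives $\theta_u\to\theta^*=\log\log e$. Thus $\Delta\to\E\,r_{\theta^*}(V(X,G))$. Formula (\ref{eq:inf}) follows from
\[
r_\theta(v)=\theta-\frac12+\sum_{j\geqslant1}\frac{\sin2\pi j(\theta+v)}{\pi j},\qquad
\E\,e^{i\omega(X^2-G^2)/2}=\frac1{\sqrt{1+\omega^2}},
\]
where the series converges boundedly for non-integer $\theta+v$.

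\medskip\noindent{\em Case $c=0$.} By (\ref{eq:main}), the mean divergence $nR_\phi-\Delta$ between the source and $Q_u$ tends to $0$. By Pinsker's inequality we may compute the mean of $\tilde d$ under $Q_u$.

Here $Z_\infty=\xi$. So any limit law of $\tilde d$ lies in a closed interval of length $1$, and modulo $1$ it is the law of $-y-U/M$. Let $z$ be its largest atom. The law has mass $1/M$ at $z-i/M$ for $0<i<M$, mass $(1-\lambda)/M$ at $z$, and mass $\lambda/M$ at $z-1$, for some $0\leqslant\lambda<1$.

Equation (\ref{eq:kraft}) becomes $2^z=b+\lambda/M$. Since $b+1/M=2^{1/M}b$, this identifies $z$ as in the theorem. The mean of the law is $z-\frac{M-1}{2M}-\frac\lambda M$, which is (\ref{eq:zero}). \qed

\section{Proof of Theorem 2}
Codewords are not empty, so $p=0$ gives $R^*(n,t)\geqslant1/n$. Parts (a) and (b) therefore need only upper bounds. Let $S_j$ be the weight of the first $j$ source symbols. Put $\tau_j=\Pr(0<S_j<j)=1-p^j-q^j$, which is nondecreasing in $j$.

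\subsection{Blocks with $n\leqslant t+1$}
For a word $v$ of length $j$, the mean of $\log(\Pr(v)/P_{La}(v))$ is $\log(j+1)$ minus the entropy of $S_j$. The entropies of $S_j$ and $S_{j-1}$ differ by the mutual information between $S_j$ and the $j$-th symbol, which is $H(p)-\E H(S_j/j)$. Hence
\begin{equation}
\E\log\frac{\Pr(w)}{P_{La}(w|u)}=\log\frac{N+1}{t+1}-\sum_{j=t+1}^N\left[H(p)-\E H(S_j/j)\right].\label{eq:lap}
\end{equation}
The bracket is the error of Bernstein approximation to the entropy, studied in~\cite{BS}. We need a simple bound valid for all $j$ and $p$.

\begin{lemma}\label{lem:bern}
$H(p)-\E H(S_j/j)\geqslant\tau_j\log e/(2j)$ for all $j\geqslant1$ and $0\leqslant p\leqslant1$.
\end{lemma}
\begin{proof}
Condition on $S_{m+1}=i$, where $1\leqslant i\leqslant m$. Then $S_m/m$ takes the values $(i-1)/m$ and $i/m$, with mean $i/(m+1)$ and variance $i(m+1-i)/(m^2(m+1)^2)$. Between these two values,
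\[
-H''(z)=\left(\frac1z+\frac1{1-z}\right)\log e\geqslant\frac{m(m+1)}{i(m+1-i)}\log e .
\]
The gap in Jensen's inequality is thus at least $\log e/(2m(m+1))$. It is zero for $i=0$ and $i=m+1$. So
\[
\E H\!\left(\frac{S_{m+1}}{m+1}\right)-\E H\!\left(\frac{S_m}m\right)\geqslant\frac{\tau_{m+1}\log e}{2m(m+1)}.
\]
Sum over $m\geqslant j$, and use $\E H(S_m/m)\to H(p)$.
\end{proof}

Take the code of Section 4, with $t=n-1$. By (\ref{eq:lap}) and Lemmas~\ref{lem:half} and~\ref{lem:bern},
\[
nR_\phi\leqslant1-\frac{\tau_n\log e}2\sum_{j=n}^{2n-1}\frac1j+\frac{\tau_n}2\leqslant1,
\]
because the sum is at least $\ln2$. This proves (a).

\subsection{Longer blocks}
We may assume $2<c<e^2\ln^22-1$. The upper restriction says that $D_0:=\frac12\log(1+c)<1-\sigma$. By (a), and by discarding sample bits, it suffices to treat $t=\lceil n/c\rceil$ with $n\to\infty$.

\medskip\noindent{\em The estimate.} After $j$ symbols containing $i$ ones, the rule of Braess and Sauer~\cite{BS} predicts a one with probability
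\[
\frac{i+\beta_i}{j+\beta_i+\beta_{j-i}},\qquad\beta_0=\tfrac12,\quad\beta_1=1,\quad\beta_i=\tfrac34\ \ (i\geqslant2).
\]
They proved that its expected divergence is at most $(\frac12+o(1))/j$ nats, uniformly in $p\in[0,1]$. Let $B(w|u)$ be the product of these predictions along $w$, as in~\cite{FF}. Let $\bar B(w|u)$ be its average over the blocks of weight $k$; this depends only on $(s,k)$. By Jensen's inequality and the chain rule, uniformly in $p$,
\begin{equation}
A(p):=\E\log\frac{\Pr(w)}{\bar B(w|u)}\leqslant D_0+o(1).\label{eq:A}
\end{equation}
Write $b_s=\bar B(0^n|u)$. Then
\[
b_0=\prod_{j=t}^{N-1}\left(1-\frac1{2j+5/2}\right)\to2^{-D_0}>\frac12,
\]
so $A(0)=-\log b_0\to D_0$. For $s\geqslant1$,
\[
b_s\leqslant\prod_{j=t}^{N-1}\frac j{j+2}\to\frac1{(1+c)^2}<\frac18 .
\]
For $s\leqslant t/2$ we also have $2\bar B(1^n|u)\leqslant\epsilon$, where $\epsilon=2\bigl(1-\frac t{2N+2}\bigr)^n\to0$.

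\medskip\noindent{\em The code.} Let $s\leqslant t/2$; otherwise complement all bits. A class consisting of one block cannot be split between two lengths. For $0^n$ we therefore split the samples instead.
\begin{enumerate}
\item The block $1^n$ gets length $\lfloor-\log\bar B(1^n|u)\rfloor$, which adds at most $\epsilon$ to the Kraft sum.
\item The block $0^n$ gets length $\ell_0(u)$. If $s=0$, put $\ell_0(u)=1$. If $s\geqslant1$, define $\ell_0$ by rounding the $\binom ts\geqslant t$ samples of weight $s$ with budget $b_s$. Over these samples, $2^{-\ell_0}$ has mean at most $b_s$, and $\ell_0$ has mean at most $-\log b_s+\sigma+1/t$. Also $\ell_0\geqslant3$ for large $n$.
\item Each class $0<k<n$ is rounded with budget $f(u)\bar B(w|u)$, where
\[
f(u)=\frac{1-2^{-\ell_0(u)}-\epsilon}{1-b_s}.
\]
\end{enumerate}
For every $u$ the Kraft sum is at most $1$.

Fix $s$, and let a bar denote the average over the samples of weight $s$. Then $\bar f\geqslant1-o(1)$, uniformly in $s$. For large $n$, $f$ takes at most two values, with ratio at most $(\frac{15}{16}-\epsilon)/(\frac78-\epsilon)<1.08$. We claim that for every $z>0$
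\begin{equation}
\overline{\Lambda(fz)}\leqslant-\log(\bar fz)+\sigma.\label{eq:avg}
\end{equation}
If the values of $fz$ lie in one linear piece of $\Lambda$, the left side is $\Lambda(\bar fz)$ and the claim holds. Otherwise both values are within a factor $1.08$ of a power of $2$. The function $\Lambda(z)+\log z$ vanishes at powers of $2$, and its slope in $\log z$ is at most $2\ln2-1<0.4$ in absolute value. So it is below $0.4\log1.08<0.045$ at both values. Moreover,
\[
\log\bar f-\overline{\log f}\leqslant\log\left(\bar f\cdot\overline{1/f}\right)\leqslant\log\frac{2.08^2}{4\cdot1.08}<0.003 .
\]
Since $0.048<\sigma$, this proves (\ref{eq:avg}).

\medskip\noindent{\em The redundancy.} All pairs $(u,w)$ with given $(s,k)$ are equally likely. Consider the mean of $|\phi_u(w)|+\log\bar B(w|u)$ over these pairs. It equals $1-A(0)$ for $(s,k)=(0,0)$ and $(t,n)$. For all other $(s,k)$ it is at most $\sigma+o(1)$, uniformly, by the construction, Lemma~\ref{lem:round} and (\ref{eq:avg}). With $g=(1-\sigma-D_0)/2>0$, we conclude that for large $n$ and all $p$
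\begin{equation}
nR_\phi-1\leqslant A(p)-A(0)-g\,\tau_N.\label{eq:last}
\end{equation}

To handle small $p$, we show that for some constant $C$ depending only on $c$,
\begin{equation}
-\log B(w|u)\leqslant A(0)+k\log N+CK.\label{eq:crude}
\end{equation}
For $K=0$ this is an equality. For $1\leqslant K\leqslant t/2$, each one in $w$ is predicted with probability at least $1/(2N+2)$, and each zero with probability at least $1-(K+1)/t$. The total cost is then at most $k\log N+O(K)$. For $K>t/2$ we use
\[
B(w|u)\geqslant\frac{k!\,(n-k)!}{(2N+2)^n}\geqslant\frac{n!}{(4N+4)^n},
\]
so the cost is $O(n)=O(K)$.

Bound (\ref{eq:crude}) passes to $\bar B$. Since $H(p)\geqslant-p\log p$, it gives
\[
A(p)-A(0)\leqslant np\log(Np)+CNp .
\]
This is at most $0$ when $Np\leqslant\delta$, for a small constant $\delta>0$. When $\delta/N\leqslant p\leqslant\frac12$, we have $\tau_N\geqslant1-e^{-\delta}-2^{-N}$, while $A(p)-A(0)\leqslant o(1)$ by (\ref{eq:A}). In both ranges the right side of (\ref{eq:last}) is at most $0$ for large $n$. It is symmetric in $p$ and $q$, so (b) follows.

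\subsection{The lower bound}
Let $p$ be uniform on $[0,1]$, so that $uw$ has law $P_{La}$. Put $x=-\log P_{La}(w|u)$ and $d=|\phi_u(w)|-x$. Then $\int_0^1nR_\phi\,dp$ is the integral of (\ref{eq:lap}) plus $\E_{La}\,d$.

Under $P_{La}$ the weight $S_j$ is uniform on $\{0,\ldots,j\}$. We have $\int_0^1H=\frac12\log e$, and the trapezoid rule gives $\sum_{i=0}^jH(i/j)=\frac j2\log e+O(j^{-1}\log j)$. So the $j$-th bracket in (\ref{eq:lap}) has integral $\log e/(2j+2)+O(j^{-2}\log j)$. The integral of (\ref{eq:lap}) is therefore $D+o(1)$.

Kraft's inequality says that $\E_{La}[2^{-d}\,|\,u]\leqslant1$. Hence $\E_{La}\,d\geqslant\E_{La}\,\psi(d)$, where
\[
\psi(z)=z+(2^{-z}-1)\log e\geqslant0 .
\]
The function $\psi$ is convex, and $\psi(\theta^*-1)=\psi(\theta^*)$ for $\theta^*=\log\log e$. As $x+d$ is an integer, $\psi(d)\geqslant\psi(r_{\theta^*}(x))$. The right side does not depend on the code. It is a periodic function of $x$, of bounded variation, with integral $\kappa$ over a period.

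Now write $P_{La}(u)=\int_0^1\Pr(u)\,dp$. For each $p$ with irrational $\log(q/p)$, apply Lemma~\ref{lem:exp}(i) and the Erd\H os--Tur\'an inequality. They show that the discrepancy of $x$ under $P_{La}(\cdot|u)$ tends to $0$ in mean as $n,t\to\infty$. By Koksma's inequality and bounded convergence in $p$, we get $\E_{La}\,\psi(r_{\theta^*}(x))\to\kappa$. This proves the lower bound in (c).

Finally, $D+\kappa>1$ is equivalent to $N/t>8\ln^22$, which gives the last statement of the theorem. \qed

\end{document}
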